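\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks

\newcommand{\R}{\mathbb R}
\newcommand{\cC}{\mathcal C}
\newcommand{\cL}{\mathcal L}
\newcommand{\cB}{\mathcal B}
\newcommand{\cE}{\mathcal E}
\newcommand{\cI}{\mathcal I}
\newcommand{\cP}{\mathcal P}
\newcommand{\av}[1]{\langle #1\rangle_N}
\newcommand{\inprob}{\stackrel{\rm P}{\longrightarrow}}
\newcommand{\weak}{\stackrel{\rm W}{\longrightarrow}}
\DeclareMathOperator{\pr}{\mathsf P}
\DeclareMathOperator{\E}{\mathsf E}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\Var}{Var}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\note}{\medskip\noindent\textbf{Note.} }

\title{Linear regression with many regressors by observations from a mixture:\\
a phase transition and a matrix Cauchy limit}
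\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The least-squares estimate for a mixture with varying concentrations uses
weights of both signs. We find its asymptotics when the number of Gaussian
regressors is proportional to the sample size $N$. For regular values of the
ratio, the bias and the error have explicit finite limits. For critical values,
which can fill most of the interval $(0,1)$, the error grows as $\sqrt N$ and
remains random; its limit law is expressed through a matrix Cauchy
distribution. A correction of the weights is given that removes the bias when
the additional regressors have a common covariance and are fewer than the
effective sample size.
\end{abstract}

\section{Introduction}

In this paper we ask how many regressors the least-squares technique for
mixtures with varying concentrations (MVC) can handle. In an MVC model, each of
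$N$ independent subjects comes from one of $M$ components. The label $\kappa_j$
of the $j$th subject is hidden, and only the concentrations
\[
p_j^k=\pr\{\kappa_j=k\},\qquad k=1,\dots,M,
\]
are given; see \cite{MS} for the general theory and applications. One observes
regressors $X_j\in\R^d$ and responses
\[
Y_j=X_j^Tb^{(\kappa_j)}+\varepsilon_j ,
\]
where, given $\kappa_j$, the error $\varepsilon_j$ is centered and independent
of $X_j$.

For a fixed component $m$, Liubashenko and Maiboroda \cite{LM} introduced the
MVC-LS estimate
\begin{equation}\label{est}
\hat b=(\mathbf X^T\mathbf A\mathbf X)^{-1}\mathbf X^T\mathbf A\mathbf Y,
\qquad \mathbf A=\diag(a_1,\dots,a_N),
\end{equation}
where $\mathbf X$ and $\mathbf Y$ have rows $X_j^T$ and $Y_j$. They proved its
consistency and asymptotic normality for fixed $d$, and confidence ellipsoids
were built in \cite{MM}. The weights $a_j$ have to cancel the other components,
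so in general some of them are negative. For fixed $d$ this is asymptotically
harmless.

Our aim is to describe $\hat b$ when $d/N\to c\in(0,1)$. Ordinary least squares
then has a bounded error, which diverges only as $c\to1$ \cite{HMRT}, and each
single coefficient is still estimated consistently \cite{CJN}. Negative weights
destroy both properties. Single coefficients acquire a bias, and the error
diverges on a whole interval of values of $c$. For the concentrations
$p_j^1=j/N$ used in \cite{LM}, this interval is $(c_*,1)$ with
$c_*\approx0.085$. Thus one irrelevant Gaussian regressor per eleven
observations is enough to make the estimate useless. Our main result,
Theorem~\ref{ThCrit}, gives the exact limit law on such intervals.

The limiting spectrum of $\mathbf X^T\mathbf A\mathbf X$ with real weights is
described in \cite{MP,SB,SC}, and its edges are studied in \cite{FJ}. When zero
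lies outside this spectrum, the error has a nonrandom limit of the kind familiar
from \cite{HMRT}. In the critical case zero lies inside the spectrum. The
estimate is then governed by the eigenvalues of order $1/N$, about which the
limiting spectrum says nothing. Cauchy laws for resolvents at such points come
from scattering theory. The scalar law is treated in \cite{AW}. The matrix law
was found by Brouwer \cite{Br} for the Lorentzian ensemble, derived for
unitarily invariant ensembles in \cite{FKN}, and partly verified for the
Gaussian orthogonal ensemble in \cite{FN}. These results do not cover the
matrices in \eqref{est}, and we know of no earlier limit theorem for
\eqref{est} in this regime.

We identify the limit by symmetry, without using any theorem on local eigenvalue
statistics. Adding one regressor acts on a suitable block of the inverse matrix
as a complex rotation of one coordinate. Together with orthogonal invariance,
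this forces the Cauchy law. Rotational symmetries of a small resolvent block are
also used, for random regular graphs, in \cite{HHW}.

Section~\ref{SectW} introduces the assumptions and the regular and critical
ratios. The limit theorems are stated in Section~\ref{SectAs} and proved in
Section~\ref{SectPr}. Two designs are worked out in Section~\ref{SectEx}.

\section{Weights for MVC and critical ratios}\label{SectW}

Write $\av{\cdot}$ for the average over $j=1,\dots,N$, and put
$p_j=(p_j^1,\dots,p_j^M)^T$ and $\Gamma_N=\av{pp^T}$. The data form a triangular
array, but the index $N$ is usually omitted. The weights used in \cite{LM} are
the minimax weights
\[
a_j^\circ=(\Gamma_N^{-1}p_j)_m,\qquad
\av{a^\circ p^k}=\mathbf 1\{k=m\}.
\]
We allow other weights as well. Our assumptions are as follows.

\begin{enumerate}
\item[(A1)] $X=(U^T,V^T)^T$, where $U\in\R^r$ with fixed $r\ge0$, $V\in\R^n$,
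and $c_N=n/N\to c\in(0,1)$. Accordingly $b^{(k)}=(\beta^{(k)},\gamma)$, where
$\gamma\in\R^n$ is arbitrary and common to all components.
\item[(A2)] $V=s_\kappa D^{1/2}z$, where $s_k>0$, $D$ is any positive definite
$n\times n$ matrix, and $z\sim N(0,I_n)$ is independent of
$(\kappa,U,\varepsilon)$.
\item[(A3)] $\beta^{(k)}$, $s_k$ and the laws of $(U,\varepsilon)$ given
$\kappa=k$ do not depend on $N$, and these laws have all moments. The matrix
$\E[UU^T\mid\kappa=m]$ is nonsingular and $\E[\varepsilon^2\mid\kappa=m]>0$.
\item[(A4)] All $p_j$ lie in a compact set $\cP$, and their empirical
distribution converges weakly to the law of a random vector $p$. For a
continuous function $a$ on $\cP$ with $\E a(p)^2p^m>0$, we have
$\max_j|a_j-a(p_j)|\to0$.
\end{enumerate}

If $\Gamma=\E pp^T$ is nonsingular, then the minimax weights satisfy (A4) with
$a^\circ(p)=(\Gamma^{-1}p)_m$.

\note The vector $U$ may contain an intercept and any regressors whose laws and
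coefficients differ between the components. The model with
$X\sim N(\mu_k,s_k^2D)$ given $\kappa=k$ and arbitrary $b^{(k)}\in\R^d$ is also
covered, provided that the Gram matrix of the vectors $D^{-1/2}\mu_k$ and
$D^{1/2}(b^{(k)}-b^{(m)})$ does not depend on $N$. Take for $U$ the projection
of $D^{-1/2}X$ on their span.

\medskip
Variables without the index $j$ refer to a generic subject whose label has
distribution $p$ given $p$. Put
\[
w=a(p)s_\kappa^2,\qquad
\psi(x)=\E\frac{w}{1+xw}-\frac cx .
\]
We call the ratio $c$
\begin{itemize}
\item \emph{regular} if $\psi$ has a real root $\zeta$ such that
$\psi'(\zeta)>0$ and $1+\zeta a(p)s_k^2\ne0$ for all $p\in\cP$ and all $k$;
\item \emph{critical} if $\psi$ has a root $\zeta$ with $\im\zeta>0$.
\end{itemize}
A point $x\neq0$ is called \emph{stable} if $\E w^2|1+xw|^{-2}\le c|x|^{-2}$.

\begin{lem}[Uniqueness]\label{LemRoot}
Assume that $c$ is regular or critical. Then $\zeta$ is the only stable root of
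$\psi$ with $\im\zeta\ge0$, $\psi'(\zeta)\ne0$, and $\pr\{w\ne0\}>c$. If
$\im t>0$, then $\psi(x)=t$ has at most one solution with $\im x>0$.
\end{lem}

\begin{lem}[Threshold]\label{LemThr}
Assume that
\begin{enumerate}
\item All values $a(p)s_k^2$ lie in $[w_-,w_+]$, where $w_-<0<w_+$, and
$\E w>0$.
\item The variable $w$ has a density bounded away from zero on $[w_-,w_+]$.
\end{enumerate}
Then all $c<c_*$ are regular and all $c>c_*$ are critical, where
\[
c_*=\sup_{0<x<1/|w_-|}\E\frac{xw}{1+xw}\in(0,1).
\]
\end{lem}

A random real symmetric $k\times k$ matrix $\cC$ is \emph{standard Cauchy} if
its density is proportional to $\det(I+\cC^2)^{-(k+1)/2}$.

We also need the following result, which is contained in Lemma~2.1 of
\cite{APSSS}.

\begin{lem}[Anticoncentration]\label{LemAPSSS}
There is an absolute constant $C$ such that, for a standard Gaussian vector $g$,
a nonzero real symmetric matrix $B$, real $t$, and $x\ge1$,
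\[
\pr\{|Bg|\ge x\,|g^TBg-t|\}\le C/x .
\]
\end{lem}

\section{Estimate for $b^{(m)}$ and its asymptotics}\label{SectAs}

Split the estimate \eqref{est} as $\hat b=(\hat\beta,\hat\gamma)$ and write
$\|x\|_D^2=x^TDx$. Let
\[
e=U^T(\beta^{(\kappa)}-\beta^{(m)})+\varepsilon,\qquad
f=s_\kappa^{-1}(U^T,e)^T\in\R^{r+1},
\]
\[
\Omega=\E\frac{w\,ff^T}{1+\zeta w},\qquad
T=\E\frac{w^2ff^T}{|1+\zeta w|^2}.
\]
By (A3) and (A4), $T$ is positive definite, and $\im\Omega=-T\im\zeta$. For an
$(r+1)\times(r+1)$ matrix $K$ with blocks indexed by $U$ and $e$, put
\[
\mathrm B(K)=K_{UU}^{-1}K_{Ue},\qquad v(K)=(-\mathrm B(K)^T,1)^T .
\]

\begin{thm}[Regular ratios]\label{ThReg}
Assume that
\begin{enumerate}
\item Conditions \textup{(A1)--(A4)} hold.
\item The ratio $c$ is regular.
\item The matrix $\Omega_{UU}$ is nonsingular.
\end{enumerate}
Then
\[
\hat\beta-\beta^{(m)}\inprob\mathrm B(\Omega),\qquad
\|\hat\gamma-\gamma\|_D^2\inprob\frac{v(\Omega)^TT\,v(\Omega)}{\psi'(\zeta)} .
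\]
\end{thm}

So the additional regressors replace the weights $a$ by $a/(1+\zeta w)$. In
general these no longer cancel the other components, which is the source of the
bias. For critical ratios the effective weights are complex, and their imaginary
part turns into randomness.

\begin{thm}[Critical ratios]\label{ThCrit}
Assume that
\begin{enumerate}
\item Conditions \textup{(A1)--(A4)} hold.
\item The ratio $c$ is critical.
\end{enumerate}
Let $\cC$ be a standard Cauchy matrix of size $r+1$, let $\chi^2_{r+3}$ be an
independent chi-square variable with $r+3$ degrees of freedom, and put
\[
L=(-\im\Omega)^{1/2},\qquad K=\re\Omega+L\,\cC L .
\]
Then
\[
\Bigl(\hat\beta-\beta^{(m)},\ \frac1N\|\hat\gamma-\gamma\|_D^2\Bigr)\weak
\Bigl(\mathrm B(K),\ \im\zeta\;
\frac{v(K)^TL(I+\cC^2)L\,v(K)}{\chi^2_{r+3}}\Bigr).
\]
\end{thm}

\note The second limit is a.s.\ positive and finite, so the error has exact
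order $\sqrt N$. If $r=0$, $s_k=1$, and all errors have variance $\sigma^2$,
then $\cC$ is a scalar Cauchy variable and
\begin{equation}\label{scalar}
\frac1N\|\hat\gamma-\gamma\|_D^2\weak
\sigma^2c\,\sin^2(\arg\zeta)\,\frac{1+\cC^2}{\chi_3^2}.
\end{equation}
The law of $1/\chi^2_3$ is known in scattering theory as that of the
single-channel time delay \cite{GMB}.

\medskip
Theorem~\ref{ThReg} suggests distorting the weights in advance, so that the
effective weights become the minimax ones.

\begin{thm}[Corrected weights]\label{ThCor}
Assume that
\begin{enumerate}
\item $\Gamma$ is nonsingular, and \textup{(A1)--(A4)} hold for the minimax
weights with $s_1=\dots=s_M=1$.
\item $c\,(\Gamma^{-1})_{mm}<1$, and $c\,a^\circ(p)\ne1$ for all $p\in\cP$.
\end{enumerate}
Then the estimate \eqref{est} with $a_j=a_j^\circ/(1-c_Na_j^\circ)$ satisfies
\[
\hat\beta\inprob\beta^{(m)},\qquad
\|\hat\gamma-\gamma\|_D^2\inprob
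\frac{c\,\E a^\circ(p)^2e^2}{1-c\,(\Gamma^{-1})_{mm}} .
\]
\end{thm}

\note Since $(\Gamma^{-1})_{mm}=\E a^\circ(p)^2$, the bound on $c$ says that $n$
is below the effective sample size $N/\av{(a^\circ)^2}$. For $r\ge1$ it cannot
be improved by any weights for which $c$ is regular or critical. In the critical
case the limit of $\hat\beta$ has a density. In the regular case put
$a'=a/(1+\zeta a)$. The bias vanishes for all admissible components only if
$\E a'p^k=0$ for $k\ne m$. Then $\E a'p^m=c/\zeta$ and
$\E a'a^\circ=(\Gamma^{-1})_{mm}c/\zeta$. The Cauchy--Schwarz inequality gives
$(\Gamma^{-1})_{mm}c^2/\zeta^2\le\E(a')^2<c/\zeta^2$.

\section{Proofs}\label{SectPr}

\subsection{The equation for $\zeta$}

Direct calculation gives
\begin{equation}\label{impsi}
\im\psi(x)=\im x\,\Bigl(\frac c{|x|^2}-\E\frac{w^2}{|1+xw|^2}\Bigr),\qquad
\im\bigl(x\psi(x)\bigr)=\im x\;\E\frac w{|1+xw|^2},
\end{equation}
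and, at a real root $x$ of $\psi$,
\begin{equation}\label{realroot}
x\E\frac w{(1+xw)^2}=c-x^2\E\frac{w^2}{(1+xw)^2}=x^2\psi'(x).
\end{equation}

\begin{proof}[Proof of Lemma~\ref{LemRoot}]
By \eqref{impsi} and \eqref{realroot}, $\zeta$ is stable. In the regular case
the stability inequality is strict, and in the critical case $w$ takes both
signs. Let $x,y$ be stable. If $x\ne y$ and $\psi(x)=\psi(y)$, or if $x=y$ and
$\psi'(x)=0$, then
\[
\E\frac{w^2}{(1+xw)(1+yw)}=\frac c{xy}.
\]
By the Cauchy--Schwarz inequality, both stability inequalities are then
equalities, and $w/(1+xw)$ is proportional to $w/(1+\bar yw)$. If $w$ takes two
nonzero values, this means that $x=\bar y$. Together with \eqref{impsi}, this
proves both uniqueness claims and $\psi'(\zeta)\ne0$. Finally,
\[
c^2=\Bigl|\E\frac{\zeta w}{1+\zeta w}\Bigr|^2
\le\pr\{w\ne0\}\E\Bigl|\frac{\zeta w}{1+\zeta w}\Bigr|^2\le c\pr\{w\ne0\}.
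\]
The first inequality is strict in the critical case, and the second in the
regular case.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{LemThr}]
The function $h(x)=\E xw/(1+xw)$ is strictly concave on $(-1/w_+,1/|w_-|)$, with
$h(0)=0$, $h'(0)>0$, and supremum $c_*<1$. For $c<c_*$, the solution of
$h(\zeta)=c$ on the increasing branch is regular by \eqref{realroot}.

Let $c>c_*$. For each $t>0$, the Marchenko--Pastur equation $\psi(x)=it$ has a
solution $x_t$ with $\im x_t>0$ \cite{MP,SB}. By \eqref{impsi},
$\E|x_tw/(1+x_tw)|^2\le c<1$, so $x_t$ is bounded by Fatou's lemma. Let $\zeta$
be a limit point of $x_t$ as $t\to0$. By uniform integrability $h(\zeta)=c$, and
by Fatou's lemma $\zeta$ is stable. If $\zeta$ were real, stability and
assumption~2 would give $-1/\zeta\notin[w_-,w_+]$, whence $c=h(\zeta)\le c_*$.
\end{proof}

\subsection{Reduction to a random matrix problem}

Put $w_j=a_js_{\kappa_j}^2$ and $\Lambda=\diag(w_j)$. Let $Z$ and $F$ have rows
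$z_j^T$ and $f_j^T$, and let
\[
W=\frac1NZ^T\Lambda Z,\qquad P=\frac1NZ^T\Lambda F,\qquad
K_N=\frac1NF^T\Lambda F-P^TW^{-1}P .
\]
Eliminating $\hat\gamma$ from the normal equations, we get
\begin{equation}\label{normal}
\hat\beta-\beta^{(m)}=\mathrm B(K_N),\qquad
D^{1/2}(\hat\gamma-\gamma)=W^{-1}P\,v(K_N)
\end{equation}
whenever $W$ and $(K_N)_{UU}$ are nonsingular.

We condition on all $(\kappa_j,U_j,\varepsilon_j)$. By (A3), (A4) and the
Borel--Cantelli lemma, we may treat $w_j$ and $f_j$ as nonrandom, with bounded
$w_j$ and
\begin{equation}\label{det}
\max_j|f_j|\le N^{1/1000},\qquad
\av{\varphi(w)}\to\E\varphi(w),\qquad
\av{\varphi(w)ff^T}\to\E\varphi(w)ff^T
\end{equation}
for all continuous $\varphi$. The matrix $Z$ remains standard Gaussian.

From now on $c$ is regular or critical, and $N$ is large. The letter $C$ denotes
positive constants independent of $N$. An event holds \emph{with high
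probability} (w.h.p.) if its complement has probability $O(N^{-q})$ for every
$q$. For instance, $\|Z\|\le3\sqrt N$ w.h.p.

Let $\psi_N(x)=\av{w/(1+xw)}-c_N/x$. In a neighborhood of $\zeta$, the numbers
$|1+xw_j|$ are bounded away from zero and $\psi_N\to\psi$ uniformly. Since
$\psi'(\zeta)\ne0$, the functions $\psi_N$ have analytic inverses $x_N(\cdot)$
on a fixed disc around $0$, which converge uniformly to the local inverse of
$\psi$. Put $\zeta_N=x_N(0)\to\zeta$. In the regular case $x_N$ is real on the
real axis. The proof of Lemma~\ref{LemRoot} applies to any bounded variable $w$,
so the lemma holds for $\psi_N$ and $\zeta_N$ too.

Let $\lambda_i$ and $\phi_i$ be the eigenvalues and orthonormal eigenvectors of
$W$. Fix
\[
\eta=N^{-1/20},\qquad G=(W-i\eta)^{-1},\qquad \Sigma=W^2+\eta^2I ,
\]
so that $\im G=\eta\Sigma^{-1}$.

\subsection{Three estimates}

The first estimate adapts the argument of \cite[Sections 2--4]{APSSS}.

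\begin{lem}\label{LemWeg}
There is an event $\cE$ of high probability such that, for every interval $J$,
\[
\E\bigl[\mathbf 1_{\cE}\,\#\{i:\lambda_i\in J\}\bigr]\le CN|J| .
\]
Consequently, $\sum_i(N\lambda_i)^{-2}=O_P(1)$ and
$\sum_i|N\lambda_i|^{-1}=O_P(\log N)$.
\end{lem}

\begin{proof}
Since $\pr\{w\ne0\}>c$, for some $\delta>0$ at least $(c+\delta)N$ weights
satisfy $|w_j|\ge\delta$. By the standard lower bound for the least singular
value of a rectangular Gaussian matrix, the event
\[
\cE=\{|\Lambda Zu|\ge\sqrt N|u|/C\ \text{for all }u\in\R^n\}
\]
has high probability. Also, for fixed real $t$, the discriminant of $W$ and the
principal minors of $W-t$ are nonzero polynomials in $Z$, so they are a.s.\
nonzero.

Write $Z=[g,Z']$ and $W'=Z'^T\Lambda Z'/N$, and put
$B=\Lambda-\Lambda Z'(W'-t)^{-1}Z'^T\Lambda/N$. Let $u$ be the first coordinate
vector. Block inversion gives
\[
\Lambda Z(W-t)^{-1}u=\frac{N\,Bg}{g^TBg-Nt}.
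\]
Hence, by Lemma~\ref{LemAPSSS} applied conditionally on $Z'$,
\[
\pr\{\cE,\ |(W-t)^{-1}u|\ge x\sqrt N\}\le C/x,\qquad x>0 .
\]
The law of $Z$ and the event $\cE$ are invariant under right multiplication by
orthogonal matrices, so $u$ may be replaced by an independent uniform unit
vector. If $|\lambda_i-t|\le\epsilon$, then
$|(W-t)^{-1}u|\ge|\phi_i^Tu|/\epsilon$, and this exceeds $1/(2\epsilon\sqrt N)$
with conditional probability at least $1/C$. Therefore
$\pr\{\cE,\ \min_i|\lambda_i-t|\le\epsilon\}\le CN\epsilon$.

The spectrum is a.s.\ simple, so summing over finer and finer partitions of $J$
gives the first claim. For the others, discard the event
$\min_i|N\lambda_i|<\epsilon$, whose probability is at most $C\epsilon+o(1)$,
and take expectations on $\cE$.
\end{proof}

The second estimate is the leave-one-out argument of \cite{SB} with an error
bound.

\begin{lem}\label{LemLoc}
Let $x_\eta=x_N(i\eta)$. W.h.p., uniformly in $j$,
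\[
\frac1N\tr G=x_\eta+O(\eta^5),\qquad
\frac1Nz_j^TGz_j=\frac{x_\eta}{1+x_\eta w_j}+O(\eta^5).
\]
\end{lem}

\begin{proof}
Put $x=\tr G/N$, $q_j=z_j^TGz_j/N$ and $y_j=z_j^TG^{(j)}z_j/N$, where $G^{(j)}$
is computed without the $j$th row of $Z$. Then $q_j=y_j/(1+y_jw_j)$. The
Hanson--Wright inequality and the rank-one bound
$|\tr G-\tr G^{(j)}|\le1/\eta$ give $|y_j-x|\le\eta^8$ w.h.p.

W.h.p.\ each $y\in\{x,y_j\}$ has the form $\int(\lambda-i\eta)^{-1}\nu(d\lambda)$
with a positive measure $\nu$ on $[-C,C]$. Thus
$|1+yw_j|\ge\im y/|y|\ge\eta/C$. Also $|x|\ge\eta/C$. It follows that
$q_j=x/(1+xw_j)+O(\eta^6)$. The identity $\tr(W-i\eta)G=n$ reads
$\av{wq}-i\eta x=c_N$, so $\psi_N(x)=i\eta+O(\eta^5)$. The point
$x_N(\psi_N(x))$ lies in the upper half-plane, and by Lemma~\ref{LemRoot} it
equals $x$. Both claims follow.
\end{proof}

The third estimate says that, for all unit vectors $u$ nearly annihilated by
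$W$, the squared entries of $Zu$ have the same profile. It is a weak form of
eigenstate thermalization, cf.\ \cite{CES}. We prove it from an exact integral
formula.

\begin{lem}\label{LemProf}
Let $H=\diag(h_j)$ be nonrandom with $|h_j|\le1$, let
$\tau=\av{h\,|1+\zeta_Nw|^{-2}}$, and let $\eta^{1/3}\le\delta\le1$. Then
w.h.p., in the order of symmetric matrices,
\[
\pm\Bigl(\frac1NZ^THZ-\tau I\Bigr)\preceq
\delta I+C\,\frac{\tr\Sigma^{-1}}{N\delta^2}\,\Sigma .
\]
All bounds are uniform in $H$ and $\delta$.
\end{lem}

\begin{proof}
\emph{Step 1: a deterministic inequality.} Put
\[
\Phi(x)=\av{\log|1+xw|}-c_N\log|x|,\qquad
\Psi(\rho)=\max_{|x|=\rho}\Phi(x),\qquad\rho_N=|\zeta_N| .
\]
We claim that
\begin{equation}\label{Psi}
\Psi(\rho)\ge C^{-1}|\log\rho|-C,\qquad
\Psi(\rho)\ge\Phi(\zeta_N)+C^{-1}\min\{(\rho-\rho_N)^2,1\}.
\end{equation}
The mean of $\Phi$ over the circle is $\av{\log^+|\rho w|}-c_N\log\rho$. Since
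$\pr\{w\ne0\}>c$, this gives the first bound.

Locally $\Phi$ is the real part of a primitive of $\psi_N$, so
\begin{equation}\label{Taylor}
\Phi(\zeta_N+y)=\Phi(\zeta_N)+\tfrac12\re\bigl(\psi_N'(\zeta_N)y^2\bigr)+O(|y|^3).
\end{equation}
Choose a direction $y$ with $\re(\psi'(\zeta)y^2)>0$ that is not tangent to the
circle through $\zeta$. Moving from $\zeta_N$ along it proves the second bound
in a fixed neighborhood of $\rho_N$. To extend it to all $\rho$, it suffices to
show that $\Psi$ is monotone on each side of $\rho_N$.

On the circle $|x|=\rho$ we have $|1+xw|^2=1+2w\re x+\rho^2w^2$, so $\Phi$ is a
strictly concave function of $\re x$. It therefore has a unique maximizer $x$ on
the closed upper semicircle. By the envelope theorem, $\Psi$ is differentiable
and $\Psi'(\rho)$ is the radial derivative of $\Phi$ at $x$. Suppose that
$\Psi'(\rho)=0$. The tangential derivative vanishes too, so $\psi_N(x)=0$. If
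$x$ is not real, it is stable by \eqref{impsi}. If $x=\pm\rho$, maximality in
$\re x$ gives $x\av{w(1+xw)^{-2}}\ge0$, and $x$ is stable by \eqref{realroot}.
By Lemma~\ref{LemRoot}, $x=\zeta_N$. Thus $\Psi'\ne0$ off $\rho_N$, and
\eqref{Psi} follows.

\emph{Step 2: an integral formula.} For a Borel set $\cB\subset\R^N$, let
\[
\cI(\cB)=\int\mathbf 1\{Zu\in\cB\}\,(u^T\Sigma u)^{-n/2}\,du ,
\]
where $du$ is the uniform probability on the unit sphere of $\R^n$. Polar
coordinates show that $\cI(\R^N)=(\det\Sigma)^{-1/2}$. They also show that
$\cI(\cB)/\cI(\R^N)$ is the conditional probability, given $Z$, that $Zu\in\cB$
when $u$ is the direction of $\Sigma^{-1/2}g$ with an independent
$g\sim N(0,I_n)$.

For a fixed unit vector $u$, the vector $y=Zu$ is standard Gaussian. Put
$\alpha_1=\av{wy^2}$, $\alpha_2=\av{w^2y^2}$ and
$s=(\alpha_1^2+\eta^2)^{1/2}$. Given $y$, the variable $u^T\Sigma u$ is
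distributed as $s^2+\alpha_2\chi^2_{n-1}/N$. Up to factors depending only on
$n$ and $N$,
\begin{align*}
\E\bigl[(u^T\Sigma u)^{-n/2}\mid y\bigr]
&\propto\int_0^\infty t^{-3/2}(\alpha_2+s^2/t)^{-n/2}e^{-Nt/2}\,dt\\
&\propto\int_0^\infty\rho^{n-1}e^{-N\rho^2\alpha_2/2}
 \int_0^\infty t^{-3/2}e^{-N(t+\rho^2s^2/t)/2}\,dt\,d\rho\\
&\propto\frac1s\int_0^\infty\rho^{n-2}e^{-N\rho^2\alpha_2/2-N\rho s}\,d\rho ,
\end{align*}
because the inner integral equals $\sqrt{2\pi/N}\,(\rho s)^{-1}e^{-N\rho s}$.

Let $\E_x$ denote the expectation under which the $y_j$ are independent
$N(0,|1+xw_j|^{-2})$. For each $\rho$ choose any $x=x(\rho)$ with $|x|=\rho$ and
$\Phi(x)>-\infty$. A change of measure gives
\begin{equation}\label{formula}
\E\cI(\cB)=A_N\int_0^\infty\rho^{-2}e^{-N\Phi(x)}\,
\E_x\bigl[\mathbf 1_{\cB}(y)\,s^{-1}e^{-N(\rho s-\alpha_1\re x)}\bigr]\,d\rho ,
\end{equation}
where $A_N$ does not depend on $\cB$. Note that $\rho s-\alpha_1\re x\ge0$.

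For a lower bound, keep only $\rho\in[\rho_N,\rho_N+1/N]$ and take
$x=\rho\zeta_N/\rho_N$. Under $\E_x$ we have
$\alpha_1=\av{w|1+\zeta_Nw|^{-2}}+O_P(N^{-1/2})$. The leading term is zero in
the critical case by \eqref{impsi}. In the regular case it is bounded away from
zero and has the sign of $x$ by \eqref{realroot}. In both cases, with
probability at least $1/2$, we have $s\le C$ and
$\rho s-\alpha_1\re x\le C\eta$. Hence
\[
\E\cI(\R^N)\ge A_Ne^{-N\Phi(\zeta_N)-CN\eta}.
\]

Now let $\cB=\{y:|\av{hy^2}-\tau|>\delta\}$, and let $\epsilon>0$ be a small
constant. For $|\rho-\rho_N|\le\epsilon\delta$, take $x=\rho\zeta_N/\rho_N$.
Then $|\E_x\av{hy^2}-\tau|\le\delta/2$, so
$\E_x\mathbf 1_{\cB}\le2e^{-N\delta^2/C}$ by Bernstein's inequality, while
$\Phi(x)\ge\Phi(\zeta_N)-C\epsilon^2\delta^2$ by \eqref{Taylor}. For the other
$\rho$, take the maximizer of $\Phi$ and use \eqref{Psi}. Since $s\ge\eta$ and
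$\eta/\delta^2\to0$, formula \eqref{formula} yields
\begin{equation}\label{annealed}
\E\cI(\cB)\le e^{-N\delta^2/C}\,\E\cI(\R^N).
\end{equation}

\emph{Step 3: removing the expectations.} The differential of
$\frac12\log\det\Sigma$ is $\tr(W\Sigma^{-1}dW)$, and
$\|W\Sigma^{-1}\|_F\le\sqrt n/\eta$. So on the convex set
$\{\|Z\|\le\sqrt N\log N\}$, the function $\log\cI(\R^N)$ of $Z$ is
$C\eta^{-1}\log N$-Lipschitz in the Frobenius norm. The complement of this set
contributes at most $\eta^{-n}e^{-N\log^2N/4}$ to $\E\cI(\R^N)$, which is
negligible because $\E\cI(\R^N)\ge e^{-CN}$. Gaussian concentration, applied to
a Lipschitz extension, now gives $\cI(\R^N)\ge e^{-\sqrt N}\E\cI(\R^N)$ w.h.p.
By Markov's inequality, $\cI(\cB)\le e^{\sqrt N}\E\cI(\cB)$ w.h.p. As
$N\delta^2\ge N^{29/30}$, we obtain from \eqref{annealed} that w.h.p.
\begin{equation}\label{quenched}
\cI(\cB)/\cI(\R^N)\le e^{-N\delta^2/C}.
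\end{equation}

\emph{Step 4: the matrix inequality.} For either sign, let
\[
B=\Sigma^{-1/2}\bigl[\pm(Z^THZ/N-\tau I)-\delta I\bigr]\Sigma^{-1/2}.
\]
W.h.p.\ its trace norm is at most $t=C\tr\Sigma^{-1}$. If $g^TBg>0$, then the
direction $u$ of $\Sigma^{-1/2}g$ satisfies $Zu\in\cB$. Suppose that the largest
eigenvalue $\mu$ of $B$ is positive. The other eigenvalues contribute at least
$-2t$ to $g^TBg$ with probability at least $1/2$. Therefore
\[
\pr\{g^TBg>0\mid Z\}\ge\tfrac12\pr\{\mu g_1^2>2t\mid Z\}\ge C^{-1}e^{-2t/\mu}.
\]
Comparison with \eqref{quenched} gives $\mu\le Ct/(N\delta^2)$, which is the
claim.
\end{proof}

\subsection{Regular ratios}

We first collect formulas used in both cases. Multiplying the rows of $Z$ by
independent random signs $\sigma_j$ preserves its law and does not change $W$.
So we may assume that
\[
P=\frac1N\sum_j\sigma_jw_jz_jf_j^T .
\]
For $k\ge r+1$, let $Z_0$ be an independent standard Gaussian $n\times(k-r-1)$
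matrix, and put $\Pi=[P,\,Z_0/\sqrt N]$. The columns of $\Pi$ satisfy
$\E[\Pi_\mu\Pi_\nu^T\mid Z]=Q_{\mu\nu}/N$, where
\[
Q_{\mu\nu}=\frac1NZ^T\diag(w_j^2f_j^\mu f_j^\nu)Z\quad(\mu,\nu\le r+1),
\qquad Q_{\mu\nu}=\mathbf 1\{\mu=\nu\}I\quad\text{otherwise}.
\]
Given $Z$, they are linear in independent signs and Gaussian variables. Hence,
for a real symmetric matrix $R$ depending only on $Z$,
\begin{equation}\label{moments}
\E[\Pi_\mu^TR\,\Pi_\nu\mid Z]=\frac{\tr RQ_{\mu\nu}}N,\qquad
\Var[\Pi_\mu^TR\,\Pi_\nu\mid Z]\le\frac{2\tr RQ_{\mu\mu}RQ_{\nu\nu}}{N^2}.
\end{equation}
By \eqref{det}, $\|Q_{\mu\nu}\|\le CN^{1/500}$ w.h.p., so the variance tends to
zero if $\|R\|\le\eta^{-2}$. Lemma~\ref{LemLoc} therefore gives
\begin{equation}\label{Xi}
\Pi^TG\,\Pi\inprob\Xi:=\diag\Bigl(\E\frac{\zeta w^2ff^T}{1+\zeta w},\ \zeta I\Bigr)
=\diag\bigl(\E wff^T-\Omega,\ \zeta I\bigr).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{ThReg}]
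Here $\im x_\eta/\eta\to1/\psi'(\zeta)$. By Lemma~\ref{LemLoc}, w.h.p.\
$\tr\Sigma^{-1}\le CN$ and, uniformly in $j$,
\[
\frac1Nz_j^T\Sigma^{-1}z_j=\frac1{\psi'(\zeta)(1+\zeta w_j)^2}+o(1).
\]
So $P^T\Sigma^{-1}P\inprob T/\psi'(\zeta)$ by \eqref{moments}.

Apply Lemma~\ref{LemProf} with $H=\Lambda/\|\Lambda\|$ and
$\delta=\min\{|\tau|/2,1\}$. By \eqref{realroot}, $\tau$ is bounded away from
zero. Evaluating the inequality at $\phi_i$, we get
\[
\bigl|\lambda_i/\|\Lambda\|-\tau\bigr|\le|\tau|/2+C(\lambda_i^2+\eta^2).
\]
Hence $\min_i|\lambda_i|\ge1/C$ w.h.p., and then
$\|W^{-1}-G\|+\|W^{-2}-\Sigma^{-1}\|=O(\eta)$. Since $\|P\|=O_P(1)$, it follows
that $K_N\inprob\Omega$ and $P^TW^{-2}P\inprob T/\psi'(\zeta)$. It remains to
use \eqref{normal}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{ThCor}]
The new weights satisfy (A4) with $a=a^\circ/(1-ca^\circ)$. We have
$1+ca\ne0$ and $a/(1+ca)=a^\circ$. Thus $\psi(c)=\E a^\circ-1=0$ and
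$\psi'(c)=1/c-(\Gamma^{-1})_{mm}>0$, so $c$ is regular with $\zeta=c$. The
matrix $\Omega=\E a^\circ ff^T=\E[ff^T\mid\kappa=m]$ has a nonsingular block
$\Omega_{UU}$, and $\Omega_{Ue}=0$. Now apply Theorem~\ref{ThReg}.
\end{proof}

\subsection{A characterization of the matrix Cauchy law}

Let $\cC_{k+1}$ be standard Cauchy, with upper left $k\times k$ corner $\cC_k$
and last column $(y^T,y_0)^T$. Put $u=(I+\cC_k^2)^{-1/2}y$. The Schur complement
formula gives
\begin{equation}\label{factor}
\det(I+i\cC_{k+1})=\det(I+i\cC_k)\,(1+|u|^2)(1+it)
\end{equation}
with a real $t$, and $dy\,dy_0=\det(I+\cC_k^2)^{1/2}(1+|u|^2)\,du\,dt$. So
$(\cC_k,u,t)$ has density proportional to
\begin{equation}\label{density}
\det(I+\cC_k^2)^{-(k+1)/2}\,(1+|u|^2)^{-(k+1)}\,(1+t^2)^{-(k+2)/2}.
\end{equation}
Thus $\cC_k$, $u$ and $t$ are independent, $\cC_k$ is standard Cauchy, and $u$
is a standard Gaussian vector divided by an independent $(\chi^2_{k+2})^{1/2}$.
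Factorizations of this kind go back to \cite{Hua,Ner}.

Consider the compact manifold
$\{\Theta\R^k:\Theta\in\mathrm U(k)\}\cong\mathrm U(k)/\mathrm O(k)$ of real
subspaces of $\mathbb C^k$. The map $\cL(\cC)=(I+i\cC)\R^k$ is a homeomorphism
from the real symmetric matrices onto its open subset
$\{\det\re\Theta\ne0\}$. It carries the standard Cauchy law to the
$\mathrm U(k)$-invariant probability \cite{Hua,Br}. Put
$\mathcal R_\theta=\diag(e^{i\theta},1,\dots,1)$.

\begin{lem}\label{LemChar}
Let $0<\theta<\pi$, and let $\cC_k$, $k\ge1$, be the upper left corners of an
infinite random real symmetric matrix. Assume that, for every $k$, the laws of
both $\cL(\cC_k)$ and $\mathcal R_\theta\cL(\cC_k)$ are
$\mathrm O(k)$-invariant. Then every $\cC_k$ is standard Cauchy.
\end{lem}

\begin{proof}
The unitary matrices preserving the law of $\cL(\cC_k)$ form a closed group
containing $\mathrm O(k)$ and
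$\mathcal R_\theta^{-1}\mathrm O(k)\mathcal R_\theta$. In terms of the matrix
units $E_{il}$, its Lie algebra contains $E_{1l}-E_{l1}$ and
$e^{-i\theta}E_{1l}-e^{i\theta}E_{l1}$ for $l\ge2$. As $\sin\theta\ne0$, it
contains $xE_{1l}-\bar xE_{l1}$ for all complex $x$. These matrices generate
$\mathfrak{su}(k)$, so the law is $\mathrm{SU}(k)$-invariant.

The orbits of $\mathrm{SU}(k)$ are the level sets of the function
$\Theta\R^k\mapsto(\det\Theta)^2$, whose value at $\cL(\cC_k)$ is
\[
\Delta_k=\det(I+i\cC_k)/\det(I-i\cC_k).
\]
Given $\Delta_k=x$, the subspace has the invariant distribution $\nu_{k,x}$ on
its orbit. It remains to show that $\Delta_k$ is uniform on the unit circle.

Fix an integer $l\ne0$ and put
$\omega_k(x)=\int(\Delta_k/\Delta_{k+1})^l\,d\nu_{k+1,x}$. Every orbit meets the
range of $\cL$, because the matrices $\diag(t_1,t_2,0,\dots,0)$ give all values
of $\Delta_{k+1}$. Since $\det\re\Theta$ is real analytic and $\mathrm{SU}(k+1)$
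is connected, this range has full $\nu_{k+1,x}$-measure. The integrand is
bounded and continuous on it. The measures $\nu_{k+1,x}$ are images of one
another under multiplication by scalars, so they are weakly continuous in $x$.
Thus $\omega_k$ is continuous.

To compute $\omega_k$, use the standard Cauchy law. Under it $\Delta_k$ is
uniform, and by \eqref{factor} and \eqref{density} it is independent of
$\Delta_{k+1}/\Delta_k=e^{2i\arctan t}$. So this ratio is also independent of
$\Delta_{k+1}$. Therefore, for almost all $x$, and by continuity for all $x$,
\[
\omega_k(x)=\omega_k:=
\frac{\int_{-\pi/2}^{\pi/2}\cos(2l\varphi)\cos^k\varphi\,d\varphi}
{\int_{-\pi/2}^{\pi/2}\cos^k\varphi\,d\varphi}
=1-\frac{2l^2+o(1)}k,\qquad k\to\infty .
\]
Returning to the given matrix, we get
$\E\Delta_k^l=\omega_k\E\Delta_{k+1}^l$ for all $k$. Hence
$|\E\Delta_k^l|\le\prod_{q\ge k}|\omega_q|=0$, and $\Delta_k$ is uniform.
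\end{proof}

\subsection{Critical ratios}

Let $c$ be critical. Put $S=W^{-1}-\re G=\eta^2W^{-1}\Sigma^{-1}$, denote its
eigenvalue at $\phi_i$ by $S_i$, and let
\[
t_N=\frac1N\tr S,\qquad
\cC_{k;N}=\frac1{N\im\zeta}\sum_{i=1}^nS_i\,g_ig_i^T,\qquad
T_N=\diag\Bigl(\Bigl\langle\frac{w^2ff^T}{|1+\zeta_Nw|^2}\Bigr\rangle_N,\ I\Bigr).
\]
Here the $g_i\sim N(0,I_k)$ are independent of one another and of $Z$, and
$T_N\to\diag(T,I)$ has size $k$. The matrices $\cC_{k;N}$, $k\ge1$, can be
taken to be the corners of one infinite matrix, whose law does not depend on
$F$.

\begin{lem}\label{LemRepl}
We have $\Pi^TW^{-1}\Pi=t_NT_N+O_P(1)$ and
$\cC_{k;N}=(t_N/\im\zeta)I+O_P(1)$. The bounded Lipschitz distance between the
laws of
\[
\Pi^TW^{-1}\Pi\qquad\text{and}\qquad
\re\Xi+\im\zeta\;T_N^{1/2}\cC_{k;N}T_N^{1/2}
\]
tends to zero.
\end{lem}

\begin{proof}
By \eqref{Xi}, only $\Pi^TS\,\Pi$ needs to be studied. Lemma~\ref{LemLoc} gives
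$\tr\Sigma^{-1}\le CN/\eta$ w.h.p. So for $\delta=\eta^{1/3}=N^{-1/60}$, the
right-hand side in Lemma~\ref{LemProf} is at most $C\delta\eta^{-2}\Sigma$. We
apply that lemma to the normalized matrices $\diag(w_j^2f_j^\mu f_j^\nu)$ and to
the $N$ diagonal matrix units. W.h.p., for all $\mu,\nu,j$,
\begin{equation}\label{eth}
\pm\bigl(Q_{\mu\nu}-(T_N)_{\mu\nu}I\bigr)\preceq N^{-1/100}\eta^{-2}\Sigma,
\qquad\frac1Nz_jz_j^T\preceq CN^{-1/60}\eta^{-2}\Sigma .
\end{equation}
Since $\eta^{-2}\Sigma S=W^{-1}$, we get from \eqref{moments} and
Lemma~\ref{LemWeg} that
\[
\bigl\|\E[\Pi^TS\,\Pi\mid Z]-t_NT_N\bigr\|
\le CN^{-1/100}\sum_i|N\lambda_i|^{-1}\inprob0 .
\]
The conditional mean of $\im\zeta\,T_N^{1/2}\cC_{k;N}T_N^{1/2}$ is exactly
$t_NT_N$. So it remains to compare the centered matrices. They both have the
form
\begin{equation}\label{sum}
\frac1N\sum_iS_i\bigl(y_iy_i^T-\E[y_iy_i^T\mid Z]\bigr),
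\end{equation}
with $y_i=\sqrt N\,\Pi^T\phi_i$ and $y_i=T_N^{1/2}g_i$, respectively.

By \eqref{eth}, $Q_{\mu\mu}\preceq C\eta^{-2}\Sigma$. By \eqref{moments}, the
part of \eqref{sum} over any set of indices determined by $Z$ has entries of
conditional variance at most $C\sum(N\lambda_i)^{-2}$, summed over that set. The
same bound is immediate in the Gaussian case. With Lemma~\ref{LemWeg}, this
proves the $O_P(1)$ claims. It also shows that the terms with
$|N\lambda_i|>\ell$ contribute at most $C/\ell$ in mean square on an event of
high probability.

Fix $\ell>1$. By Lemma~\ref{LemWeg}, outside an event of probability
$C/\ell+o(1)$ there are at most $\ell^2$ indices with $|N\lambda_i|\le\ell$, and
all of them have $|S_i|/N\le\ell$. On the span of their eigenvectors,
$\eta^{-2}\Sigma\preceq2I$. So for these indices \eqref{eth} gives
\[
\phi_i^TQ_{\mu\nu}\phi_{i'}=(T_N)_{\mu\nu}\mathbf 1\{i=i'\}+o(1),\qquad
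\max_jN^{-1/2}|w_j|\,|z_j^T\phi_i|\,|f_j|=o(1).
\]
The first quantities are the conditional covariances of the vectors
$\sqrt N\,\Pi^T\phi_i$. The second bounds the independent summands of
$\sqrt NP^T\phi_i$, and the other coordinates are exactly Gaussian. By the
Lindeberg theorem, applied conditionally along any sequence of such $Z$, these
vectors are asymptotically independent $N(0,T_N)$. So the laws of the two
truncated sums merge. Letting $\ell\to\infty$ completes the proof.
\end{proof}

\begin{lem}\label{LemCauchy}
For every $k$, the matrix $\cC_{k;N}$ converges weakly to a standard Cauchy
matrix.
\end{lem}

\begin{proof}
Add one regressor. Let $g\sim N(0,I_N)$ be independent of $Z$, and put
$W_+=[g,Z]^T\Lambda[g,Z]/N$. We apply Lemma~\ref{LemRepl} conditionally on $g$,
with $r=0$ and $F=g$. Conditions \eqref{det} hold a.s., with a standard normal
$f$ independent of $w$. By $\psi(\zeta)=0$ and \eqref{impsi}, we now have
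$\Omega=c/\zeta$ and $T=c/|\zeta|^2$. Put
\[
J=\Pi^TW^{-1}\Pi,\qquad s=\frac1Ng^T\Lambda g-J_{11},\qquad
\Pi_+=\begin{pmatrix}-\sqrt c&0\\0&Z_0/\sqrt N\end{pmatrix},
\]
where $\Pi=[Z^T\Lambda g/N,\,Z_0/\sqrt N]$. Let $\bullet$ stand for the indices
$2,\dots,k$. Block inversion gives
\begin{equation}\label{cavity}
J_+:=\Pi_+^TW_+^{-1}\Pi_+=
\begin{pmatrix}c/s&\sqrt c\,J_{1\bullet}/s\\
\sqrt c\,J_{\bullet1}/s&J_{\bullet\bullet}+J_{\bullet1}J_{1\bullet}/s\end{pmatrix}.
\end{equation}

\emph{Tightness.} The law of $W_+$ is orthogonally invariant. So for a unit
vector $u$ independent of $W_+$, the variable $u^TW_+^{-1}u$ has mean
$\tr W_+^{-1}/(n+1)$ and variance at most $2\|W_+^{-1}\|_F^2/(n+1)^2$, given the
spectrum. By Lemma~\ref{LemWeg} with $n+1$ in place of $n$,
\begin{equation}\label{iso}
u^TW_+^{-1}u=\tr W_+^{-1}/(n+1)+O_P(1).
\end{equation}
Take $k=2$ and apply this to the two normalized columns of $\Pi_+$. We get
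\[
\frac N{|Z_0|^2}\Bigl(J_{22}+\frac{J_{12}^2}s\Bigr)-\frac1s=O_P(1).
\]
By Lemma~\ref{LemRepl}, $J_{22}=t_N+O_P(1)$, $J_{12}=O_P(1)$ and
$s=-(T+o_P(1))t_N+O_P(1)$. So the left-hand side is large when $|t_N|$ is large,
and therefore $t_N=O_P(1)$. Thus $\cC_{k;N}$ is tight, and so is $\tr W^{-1}/N$
by Lemma~\ref{LemLoc}. The same conclusion holds with $n+1$ in place of $n$. By
\eqref{iso} and polarization, $J_+$ is tight.

\emph{Symmetry.} Take any subsequence along which
$\cC_{k;N}\weak\cC_k$ for all $k$. The limits are the corners of an infinite
random matrix, and each is invariant in law under conjugation by $\mathrm O(k)$.
Write $\cC=\cC_k$, $\theta=\arg\zeta$ and $q=\cos\theta-\cC_{11}\sin\theta$. By
Lemma~\ref{LemRepl}, jointly,
\[
s\weak\frac{cq}{|\zeta|},\qquad
J_{1\bullet}\weak\sqrt c\,\sin\theta\;\cC_{1\bullet},\qquad
J_{\bullet\bullet}\weak\re\zeta\,I+\im\zeta\;\cC_{\bullet\bullet}.
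\]
Since $1/s$ is tight, $q\ne0$ a.s. Substituting into \eqref{cavity}, we obtain
\[
\frac{J_+-\re\zeta\,I}{\im\zeta}\weak\cC_+:=
\begin{pmatrix}(\sin\theta+\cC_{11}\cos\theta)/q&\cC_{1\bullet}/q\\
\cC_{\bullet1}/q&\cC_{\bullet\bullet}+\sin\theta\;\cC_{\bullet1}\cC_{1\bullet}/q
\end{pmatrix}.
\]
The matrix $\Pi_+$ is independent of $W_+$, and $\Pi_+^T\Pi_+\inprob cI$. So the
tight matrix $J_+$ differs by $o_P(1)$ from $c$ times the compression of
$W_+^{-1}$ to an independent orthonormal $k$-frame. Hence $\cC_+$ is also
invariant in law under conjugation by $\mathrm O(k)$.

Finally, $\cL(\cC_+)=\mathcal R_\theta\cL(\cC)$. Indeed, for $x\in\R^k$, the
real part $x'$ of $\mathcal R_\theta(x+i\cC x)$ has coordinates
$x_1'=qx_1-\sin\theta\,\cC_{1\bullet}x_\bullet$ and $x'_\bullet=x_\bullet$.
Expressing $x_1$ through $x'$ shows that the imaginary part is $\cC_+x'$. Since
$\cL(O\cC O^T)=O\cL(\cC)$ for orthogonal $O$, Lemma~\ref{LemChar} applies. Thus
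every subsequential limit is standard Cauchy.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{ThCrit}]
Apply Lemmas~\ref{LemRepl} and~\ref{LemCauchy} with the original $F$ and
$k=r+2$, so that $Z_0$ is one column. We have $L^2=T\im\zeta$, and the Cauchy
law is invariant under a change of sign. Hence, by \eqref{density},
\[
\bigl(K_N,\ Z_0^TW^{-1}P/\sqrt N\bigr)\weak
\bigl(K,\ \sqrt{\im\zeta}\;u^T(I+\cC^2)^{1/2}L\bigr),
\]
where $u$ is independent of $\cC$ and is a standard Gaussian vector in
$\R^{r+1}$ divided by $(\chi^2_{r+3})^{1/2}$. The matrix $K$ has a density, so
$K_{UU}$ is a.s.\ nonsingular.

Denote by $(B_N,R_N)$ and $(B,R)$ the left- and right-hand sides in the theorem.
By \eqref{normal}, the variable $Z_0^TW^{-1}Pv(K_N)/\sqrt N$ is $N(0,R_N)$ given
the data. Its limit is $N(0,R)$ given $\cC$ and $\chi^2_{r+3}$. By the
continuous mapping theorem, for all $x\in\R^r$ and $t\in\R$,
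\[
\E\exp\bigl(ix^TB_N-t^2R_N/2\bigr)\to\E\exp\bigl(ix^TB-t^2R/2\bigr).
\]
Convergence of these Fourier--Laplace transforms gives $(B_N,R_N)\weak(B,R)$.
The limit does not depend on the values on which we conditioned, so the
convergence also holds unconditionally.
\end{proof}

\section{Examples}\label{SectEx}

In both examples $M=2$, $m=1$, $s_1=s_2=1$, and we start from the minimax
weights.

\medskip\noindent\textbf{Linearly varying concentrations.}
Let $p_j^1=j/N$, as in the simulations of \cite{LM}. Then $w=6p^1-2$ is uniform
on $[-2,4]$, and Lemma~\ref{LemThr} gives
\[
c_*=\max_{0<x<1/2}\Bigl(1-\frac1{6x}\log\frac{1+4x}{1-2x}\Bigr)\approx0.085 .
\]
For every $c\in(c_*,1)$ the error of the MVC-LS estimate has order $\sqrt N$.
Here $(\Gamma^{-1})_{11}=4$, so the corrected weights give a consistent
$\hat\beta$ and a bounded error for all $c<1/4$.

\medskip\noindent\textbf{Two samples.}
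Let $p_j^1=0.8$ for half of the subjects and $p_j^1=0.2$ for the others. Then
$w$ equals $8/3$ or $-2/3$ with equal probabilities, and $\psi(\zeta)=0$ becomes
\[
\tfrac{16}9(1-c)\zeta^2-(1-2c)\zeta+c=0,
\]
with discriminant $\Delta=\frac{100}9(c-0.1)(c-0.9)$. So the critical ratios
form the interval $(0.1,0.9)$. The ratios in $(0,0.1)$ and $(0.9,1)$ are
regular, with $c/\zeta=(1-2c+\sqrt\Delta)/2$. In the setting of \eqref{scalar}
we obtain
\begin{align*}
\|\hat\gamma-\gamma\|_D^2&\inprob
\sigma^2\Bigl(\frac{1+\sqrt\Delta}{2(1-c)\sqrt\Delta}-1\Bigr),
&&c\notin[0.1,0.9],\\
\frac1N\|\hat\gamma-\gamma\|_D^2&\weak
\frac{25\sigma^2(c-0.1)(0.9-c)}{16(1-c)}\cdot\frac{1+\cC^2}{\chi_3^2},
&&c\in(0.1,0.9).
\end{align*}
Thus the error becomes bounded again when sufficiently many regressors are
added. If the model has an intercept, $U=1$, then at regular ratios its
asymptotic bias is
\[
\Bigl(\frac12-\frac{1-c}{1+\sqrt\Delta}\Bigr)\bigl(\beta^{(2)}-\beta^{(1)}\bigr).
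\]
The corrected weights give a consistent intercept for all $c<9/34$.

\section{Conclusions}

We described the MVC-LS estimate with a number of regressors proportional to the
sample size. Its behavior is determined by the stable root of one scalar
equation. A real root gives a nonrandom bias and a bounded error. A nonreal root
gives an error of order $\sqrt N$ and a matrix Cauchy limit. With a common
covariance of the additional regressors, corrected weights remove the bias below
the effective sample size.

The proofs use that all but finitely many regressors are Gaussian, with
covariances proportional across the components. We have not treated other
regressor laws, or ratios that are neither regular nor critical, such as the
endpoints of a critical interval. All results are asymptotic, and their accuracy
for moderate samples has not been examined by simulation.

\end{document}
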